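# Arbitrarily small convergence factors for the Gauss–Seidel method with banded preconditioners on H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2008, Liu, Chen and Cai gave sufficient conditions for the convergence of the Gauss–Seidel method for H-matrices with the bidiagonal preconditioners $I+S_\alpha$ and $I+K_\beta$. We determine how much banded preconditioning can achieve when its parameters are unrestricted. For every H-matrix of order $n$, a pentadiagonal preconditioner makes the spectral radius arbitrarily small. For every H-matrix and every Hermitian positive definite matrix, a preconditioner of half-bandwidth $h\ge4$ reduces every initial error by any prescribed factor within $4n/(h-3)+1$ sweeps. The order $n/h$ is optimal in the worst case. For almost every matrix with unit diagonal and $n\ge4$, some $I+S_\alpha+K_\beta$ makes the iteration terminate exactly. In contrast, on the class of all matrices with nonzero principal minors, the half-bandwidth needed to guarantee convergence has exact order $\sqrt n$. The preconditioners are real for real matrices. These are existence results in exact arithmetic, and the preconditioners may be ill-conditioned.

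*Keywords:* H-matrix; Banded preconditioner; Gauss–Seidel method; Optimal parameters; Pole placement

## 1. Introduction

Let
$$Ax=b$$
be a linear system with a nonsingular complex $n\times n$ matrix $A$. For a matrix $C$ with nonzero diagonal entries, write $C=M-N$, where $M$ is the lower triangular part of $C$, including the diagonal. Its Gauss–Seidel matrix is $T(C)=M^{-1}N$. Applied to the preconditioned system $PAx=Pb$, the method reads
$$x^{j+1}=T(PA)x^j+M^{-1}Pb,\qquad PA=M-N.$$
We call $P$ *admissible* if it is nonsingular and $PA$ has nonzero diagonal entries. It has *half-bandwidth* $h$ if $p_{i,j}=0$ for $|i-j|>h$.

For $A=I-L-U$ with unit diagonal, Kohno et al. [1], following Gunawardena et al. [2], took $P=I+S_\alpha$, where $S_\alpha$ has the entries $-\alpha_i a_{i,i+1}$ on its superdiagonal and zeros elsewhere. Liu, Chen and Cai [3] also considered $I+K_\beta$, where $K_\beta$ has the entries $-\beta_i a_{i+1,i}$ on its subdiagonal. They proved convergence for H-matrices when the parameters lie in certain intervals containing $[0,1]$. Convergence for general H-matrices is studied in [4]. Comparison theorems for Z-matrices and M-matrices appear in [5,6], and Song [7] unifies many of them. These results show that convergence is preserved or that the spectral radius decreases. They leave open how far it can be decreased with a given bandwidth.

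Spectral radius zero is known to be attainable in two related settings. Ishiwata and Muroya [8] obtain it for SOR with row-dependent parameters on tridiagonal systems. Friedland [9] assigns the spectrum of $DA$ by a complex diagonal $D$ when the principal minors of $A$ are nonzero. Diagonal preconditioners, however, do not change $T(A)$.

In this paper we prove the following.

1. For every H-matrix, the infimum of $\rho(T(PA))$ over admissible pentadiagonal $P$ is zero (Theorem 3.1).
2. For almost every matrix with unit diagonal and $n\ge4$, the value zero is attained by $I+S_\alpha+K_\beta$. For almost every such M-matrix, all the parameters can be positive (Theorem 3.2).
3. For H-matrices and positive definite matrices, and $4\le h\le n$, the worst-case number of sweeps needed for an arbitrarily large error reduction has order $n/h$ (Theorem 3.3).
4. If only the nonvanishing of principal minors is assumed, half-bandwidth of order $\sqrt n$ is sufficient for an arbitrarily small spectral radius. In the worst case it is necessary even for convergence (Theorem 3.4).

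The starting point is a feature of the second method in [3]. Its splitting factors as $M_\beta=(I+K_\beta)(I-L)$ and $N_\beta=(I+K_\beta)U$, so its iteration matrix does not depend on $\beta$. Such a factor is nevertheless useful: without changing the iteration, it can turn a dense preconditioner into a banded one. This allows a banded preconditioner to imitate an arbitrary choice of the last few equations, which then act as a feedback control.

Several ideas come from elsewhere. Perturbing a degenerate feedback law is the method of real pole placement in [10,11]. Fixed modes and the use of generic local feedback come from decentralized control [12,13]. The first-order argument in Lemma 3.3 is modelled on the proof of the Grauert–Mülich theorem [14].

## 2. Preliminaries

We write $A_l$ for row $l$ of $A$, $A[J]$ for a principal submatrix, and $(i,j]$ for $\{i+1,\dots,j\}\cap\{1,\dots,n\}$. We use the condition

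**(N)** every principal submatrix of $A$ on consecutive indices, including $A$ itself, is nonsingular.

**Definition 2.1** ([15]). A matrix $A$ is an *H-matrix* if its comparison matrix is a nonsingular M-matrix. Equivalently, there is a vector $u>0$ for which each $A_l$ is dominant at $l$. Here a row $v$ is *dominant at $l$* if $|v_l|u_l>\sum_{j\ne l}|v_j|u_j$.

H-matrices and Hermitian positive definite matrices satisfy (N).

**Definition 2.2.** The matrix $A$ is *$(h,k)$-solvable* if there are $P_0,P_1$ of half-bandwidth $h$, real when $A$ is real, such that $P_\varepsilon=P_0+\varepsilon P_1$ is admissible for all small $\varepsilon>0$ and
$$T(P_\varepsilon A)=T_0+O(\varepsilon),\qquad T_0^k=0.$$

In that case $\|T(P_\varepsilon A)^k\|=O(\varepsilon)$ and $\rho(T(P_\varepsilon A))\to0$. For $h\ge n-1$, the choice $P_\varepsilon=A^{-1}$ shows that $A$ is $(h,1)$-solvable.

We recall four standard facts.

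**Lemma 2.1.** *Rows that are dominant at distinct positions, for the same $u$, are linearly independent. If $v$ is dominant at $l$ and $v'$ is dominant at $j\ne l$, then $v-(v_j/v'_j)v'$ is dominant at $l$.*

**Lemma 2.2** (see [16]). *Let $X$ be $m\times m$ and $Y$ be $m\times r$.*

(a) *If $[\mu I-X,\ Y]$ has rank $m$ for every complex $\mu\neq0$, then $(X+YF)^m=0$ for some $F$.*

(b) *If the recursion $\xi_{t+1}=X\xi_t+Y\eta_t$ can be steered from every $\xi_0$ to $\xi_k=0$, then $(X+YF)^k=0$ for some $F$.*

*In both cases $F$ can be taken real when $X$ and $Y$ are real.*

Part (a) combines the Hautus test with the pole-shifting theorem. For (b), the spaces $Z_0=\{0\}$ and $Z_j=\{\xi:X\xi\in Z_{j-1}+\operatorname{im}Y\}$ increase, and $Z_k$ is the whole space. On a basis adapted to them, define $F$ so that $(X+YF)Z_j\subset Z_{j-1}$.

**Lemma 2.3** (Rado [17]). *Linearly independent vectors can be chosen, one from each of the subspaces $W_1,\dots,W_m$, if and only if $\dim\sum_{i\in I}W_i\ge|I|$ for every index set $I$.*

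**Lemma 2.4** (cf. [18]). *If $X$ has maximal rank in a linear space of complex matrices, then $Y(\ker X)\subset\operatorname{im}X$ for every $Y$ in that space.*

Indeed, if $Xz=0$ and $Yz\notin\operatorname{im}X$, then $X+tY$ has larger rank for small $t\neq0$.

We now fix the notation for the construction. Assume (N), take $1\le r<n$, and put
$$m=n-r,\qquad J_i=(i,i+r].$$
For a row $v$, let $E_iv$ be the unique row in $v+\operatorname{span}\{A_l:l\in J_i\}$ that vanishes on $J_i$. Put
$$R_{i,l}=E_iA_l\qquad(l\notin J_i).$$
The $i$th entry of $R_{i,i}$ is $\det A[\{i\}\cup J_i]/\det A[J_i]\ne0$. If $A$ is an H-matrix, then $R_{i,l}$ is dominant at $l$, by Lemma 2.1.

For a row $v$, define
$$v^{[i]}(\lambda)=(\lambda v_1,\dots,\lambda v_i,v_{i+1},\dots,v_n).$$
For the Gauss–Seidel splitting $C=M-N$, row $i$ of $\lambda M-N$ is then $C_i^{[i]}(\lambda)$.

For $1\le i\le m$, we shall choose a complex space $V_i$ spanned by some of the rows $R_{i,l}$, always including $R_{i,i}$. Let $V=V_1\times\dots\times V_m$. For $c=(c_1,\dots,c_m)\in V$, the $m\times n$ matrix with rows $c_i^{[i]}(\lambda)$ has the form
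$$G_c(\lambda)=[\lambda M_c-N_c,\ -Q_c],$$
where $M_c$ is lower triangular of order $m$. For $I\subset\{1,\dots,m\}$, put
$$V_I(\mu)=\operatorname{span}\{v^{[i]}(\mu):i\in I,\ v\in V_i\}.$$

A property holds for *generic* $c$ if it holds outside the zero set of a nonzero polynomial on $V$. For example, $M_c$ is nonsingular for generic $c$. Finitely many generic properties can be satisfied simultaneously, and by a real $c$ when $A$ is real.

## 3. Convergence results

We first isolate the invariance mentioned in the introduction.

**Lemma 3.1.** *Let $C$ have nonzero diagonal entries, and suppose that each row $C_i$ vanishes on $J_i$. If $K$ is nonsingular and lower triangular with half-bandwidth $r$, then $KC$ has nonzero diagonal entries and $T(KC)=T(C)$.*

**Proof.** Write $C=M-N$. The matrix $KM$ is nonsingular and lower triangular. If $K_{i,l}N_{l,j}\ne0$, then $j>l+r\ge i$, so $KN$ is strictly upper triangular. Thus $KM-KN$ is the Gauss–Seidel splitting of $KC$. □

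Let $c\in V$, and let $f=(f_{m+1},\dots,f_n)$ be any rows such that $f_i$ vanishes on $J_i$. Expand $f_j=\sum_l\gamma_{j,l}A_l$. For $1\le i\le n$, let $i^*\in(m,n]$ be congruent to $i$ modulo $r$, and set
$$D_i=E_i\Big(\sum_{l\le i}\gamma_{i^*,l}A_l\Big),\qquad \sigma_i=(-1)^{\lceil i/r\rceil}.$$
Put $D_i=0$ for $i\le0$, and $c_i=0$ for $i\notin\{1,\dots,m\}$. Then
$$D_i=f_i\quad(i>m),\qquad D_i-D_{i-r}\in\operatorname{span}\{A_l:l\in(i-r,i+r]\}.\tag{1}$$
The first identity holds because, for $i>m$, the map $E_i$ annihilates every $A_l$ with $l>i$ and fixes $f_i$. The second holds because the terms with $l\le i-r$ cancel.

Define $P(\varepsilon,f)$ by
$$\big(P(\varepsilon,f)A\big)_i=c_i+c_{i-r}+\varepsilon\sigma_i(D_i-D_{i-r}).\tag{2}$$
Let $B(\varepsilon,f)$ have rows $c_i+\varepsilon\sigma_iD_i$ for $i\le m$, and $f_i$ for $i>m$.

**Lemma 3.2.**

(a) *If $\varepsilon\ne0$ and $B(\varepsilon,f)$ is nonsingular with nonzero diagonal entries, then $P(\varepsilon,f)$ is admissible and $T(P(\varepsilon,f)A)=T(B(\varepsilon,f))$.*

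(b) *Suppose that $M_c$ is nonsingular and $\big(M_c^{-1}(N_c+Q_cF)\big)^k=0$. Let $f$ consist of the rows of $[-F,\ I_r]$. Then $P(\varepsilon,f)$ is admissible for small $\varepsilon\ne0$, and $T(P(\varepsilon,f)A)=T_0+O(\varepsilon)$ with $T_0^{k+1}=0$.*

**Proof.** (a) Let $C$ have rows $c_i+\varepsilon\sigma_iD_i$ for all $i$. By (1), $C$ is a nonsingular row scaling of $B(\varepsilon,f)$, so the two have the same Gauss–Seidel matrix. Each $C_i$ vanishes on $J_i$. Since $\sigma_{i-r}=-\sigma_i$, we have $P(\varepsilon,f)A=KC$, where $K$ has ones on the diagonal and on the $r$th subdiagonal, and zeros elsewhere. Apply Lemma 3.1.

(b) Direct calculation gives
$$T_0:=T(B(0,f))=\begin{bmatrix}I_m\\F\end{bmatrix}M_c^{-1}[N_c,\ Q_c].$$
Multiplying the factors in the opposite order gives $M_c^{-1}(N_c+Q_cF)$, so $T_0^{k+1}=0$. In particular $I-T_0$ is nonsingular, and hence so is $B(0,f)$. Part (a) applies for small $\varepsilon\ne0$, and $T$ is smooth near $B(0,f)$. □

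It remains to choose local rows $c_i$ for which a suitable $F$ exists.

**Theorem 3.1.** *Every H-matrix of order $n$ is $(2,n)$-solvable. In particular, for every $\delta>0$ there is an admissible pentadiagonal $P$, real when $A$ is real, with $\rho(T(PA))<\delta$.*

**Proof.** We may assume $n\ge4$. Take $r=1$ and
$$V_i=\operatorname{span}\{R_{i,i},R_{i,i+2}\}\quad(i\le n-2),\qquad V_{n-1}=\operatorname{span}\{R_{n-1,n-1},R_{n-1,n-2}\}.$$
By (1) and (2), $P(\varepsilon,f)$ is pentadiagonal. We claim that every nonempty $I$ satisfies
$$\dim V_I(\mu)\ge|I|\quad(\mu\ne0),\qquad \dim V_I(1)\ge|I|+1.\tag{3}$$

Let $p=\min I$ and $q=\max I$. If $|\mu|\ge1$, the rows $R_{i,i}^{[i]}(\mu)$, $i\in I$, are dominant at distinct positions. If $0<|\mu|<1$, take instead $R_{p,p}^{[p]}(\mu)$ and the rows $R_{i,i+2}^{[i]}(\mu)$ for $i\in I\setminus\{n-1\}$. In all of these, column $p$ carries the factor $\mu$. After this column is divided by $\mu$, they are dominant at the distinct positions $p$ and $i+2$. Lemma 2.1 gives the first inequality.

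For the second, use the basis $A_1,\dots,A_n$, in which the first nonzero coordinate of $R_{i,i}$ has index $i$. The rows $R_{i,i}$, $i\in I$, remain independent when we add

- $R_{q,q+2}$, if $q\le n-2$;
- $R_{n-1,n-2}$, if $q=n-1$ and $n-2\notin I$;
- $R_{n-2,n}$, if both $n-2$ and $n-1$ belong to $I$.

In the first two cases the added row has a new first index. In the third, $R_{n-1,n-1}$ and $R_{n-2,n}$ span the same space as $A_{n-1}$ and $A_n$, because $A[\{n-1,n\}]$ is nonsingular. This proves (3).

Let $w(\lambda,c)$ be the column of signed maximal minors of $G_c(\lambda)$. It satisfies $G_cw=0$ and is linear in each $c_i$. By (3) and Lemma 2.3,
$$w(\mu,\cdot)\not\equiv0\qquad\text{for every }\mu\ne0.\tag{4}$$
Write $w=\theta\tilde w$, where $\theta$ is the greatest common divisor of the components in $\mathbb C[\lambda,c]$. It is homogeneous of degree zero or one in each $c_i$.

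Suppose that $\theta$ has degree one in $c_i$. Then $\tilde w$ does not depend on $c_i$. Thus $\tilde w(1,c)$ is annihilated by all of $V_i$ and by every $c_j$ with $j\ne i$. By (3), Lemma 2.3 applies to the family $V_1,\dots,V_{n-1}$ with $V_i$ listed twice. It gives a basis $c_1,\dots,c_{n-1},c_i'$ of the row space $\mathbb C^n$. At this $c$, the vector $\tilde w(1,c)$ is nonzero, since $G_c(1)$ has full rank, yet it is annihilated by a basis. This is impossible.

Hence $\theta$ depends only on $\lambda$, and by (4) it has no nonzero root. By Gauss's lemma, the components of $\tilde w$ are coprime in $\mathbb C(c)[\lambda]$. Clearing denominators in a Bézout identity expresses a nonzero polynomial in $c$ alone as a polynomial combination of these components. For generic $c$, therefore, $G_c(\mu)$ has full row rank for every $\mu\ne0$.

Apply Lemma 2.2(a) to $X=M_c^{-1}N_c$ and $Y=M_c^{-1}Q_c$, and then Lemma 3.2(b) with $k=n-1$. □

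Apart from an exceptional set, the two diagonals $S_\alpha$ and $K_\beta$ already give exact termination.

**Theorem 3.2.** *Let $n\ge4$. For every matrix $A$ with unit diagonal outside a fixed proper algebraic subset, there are parameters such that $P=I+S_\alpha+K_\beta$ is admissible and $T(PA)^n=0$. They can be taken real if $A$ is real, and positive if, in addition, all $a_{i,i+1}$ and $a_{i+1,i}$ are negative.*

**Proof.** We exclude matrices that violate (N), or for which some $a_{i,i+1}\in\{0,1\}$ or $a_{i+1,i}=0$. Take $r=1$ and $c_i=R_{i,i}=A_i-a_{i,i+1}A_{i+1}$. Then $P(\varepsilon,f)$ is tridiagonal, and $f=f_n$ is an arbitrary row.

In the splitting $B(\varepsilon,f)=M-N$, the last two rows of $N$ vanish. Hence
$$\Phi(\varepsilon,f)=\lambda^{-2}\det(\lambda M-N)$$
defines a polynomial map into the space $\Pi$ of polynomials in $\lambda$ of degree at most $n-2$. We have $\Phi(0,f)=fw(\lambda)$, where $w$ is the column of signed maximal minors of the matrix with rows
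$$c_1^{[1]}(\lambda),\ \dots,\ c_{n-2}^{[n-2]}(\lambda),\ c_{n-1}.\tag{5}$$

The components of $w$ span $\Pi$ unless certain polynomials in the entries of $A$ all vanish. To see that this exceptional set is proper, take
$$A_i=e_i^T+e_{i+2}^T\quad(i\le n-2),\qquad A_{n-1}=e_1^T+e_2^T+e_{n-1}^T,\qquad A_n=e_n^T.$$
With $t=-\lambda$, the kernel of (5) is given by $x_{j+2}=tx_j$ and $x_1+x_2+x_{n-1}=0$. Put $\nu=\lfloor n/2\rfloor$. The kernel is spanned by a vector whose components, in some order, are
$$t^j\quad(0\le j<\nu),\qquad -t^j(1+t^{\nu-1})\quad(0\le j<n-\nu).$$
These include the constant $1$ and have every degree from $0$ to $n-2$. Since $\deg w\le n-2$, the vector $w$ is a nonzero constant multiple of this one. Its components therefore span $\Pi$.

Outside the exceptional set, $f\mapsto\Phi(0,f)$ is thus a surjective linear map. The implicit function theorem gives a continuous $f(\varepsilon)$, real for real $A$ and $\varepsilon$, such that $\Phi(\varepsilon,f(\varepsilon))=\lambda^{n-2}$ near $\varepsilon=0$. Then $\det(\lambda M-N)=\lambda^n$. Its leading coefficient and its value at $1$ give $\det M=\det B(\varepsilon,f(\varepsilon))=1$. By Lemma 3.2(a), $P=P(\varepsilon,f(\varepsilon))$ is admissible for small $\varepsilon\ne0$, and $T(PA)^n=0$.

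As $\varepsilon\to0$, the band entries in the first, the interior and the last rows of $P$ tend respectively to
$$(1,\ -a_{1,2}),\qquad(1,\ 1-a_{i-1,i},\ -a_{i,i+1}),\qquad(1,\ -a_{n-1,n}).$$
These are nonzero, and positive if the superdiagonal of $A$ is negative. Dividing each row by its diagonal entry leaves $T(PA)$ unchanged and gives $I+S_\alpha+K_\beta$ with the stated signs. □

We turn to the number of sweeps. The next lemma shows that $r$ freely chosen equations reduce it to order $n/r$ under a strengthened form of (3).

**Lemma 3.3.** *Assume (N), and suppose that every nonempty $I\subset\{1,\dots,m\}$ satisfies*
$$\dim V_I(\mu)\ge|I|+r\quad(\mu\ne0),\qquad \dim V_I(1)\ge\min\{n,|I|+r+1\}.\tag{6}$$
*Then for generic $c$ there is an $F$, real when $c$ is real, with*
$$\big(M_c^{-1}(N_c+Q_cF)\big)^{2\lfloor n/r\rfloor}=0.$$

**Proof.** *Step 1.* We show that generic $c$ has the property
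$$\mu\ne0,\quad x\ne0,\quad G_c(\mu)x=0\quad\Longrightarrow\quad V_{\{i\}}(\mu)x\ne\{0\}\ \text{ for every }i.\tag{7}$$
For nonempty $I$, let $Z_I$ be the constructible set of pairs $(\mu,[x])\in(\mathbb C\setminus\{0\})\times\mathbb P^{n-1}$ for which
$$\{i:V_{\{i\}}(\mu)x=\{0\}\}=I.$$
If $|I|=m$, it is empty by (6). Otherwise $\dim V_I(\mu)\ge|I|+r+1$ at $\mu=1$, and hence at all but finitely many $\mu$. The fibres of $Z_I$ over these values have dimension at most $m-|I|-2$. By (6), the finitely many other fibres have dimension at most $m-|I|-1$. Thus $\dim Z_I\le m-|I|-1$.

For a fixed point of $Z_I$, the equation $G_c(\mu)x=0$ imposes one nontrivial linear condition on each $c_j$ with $j\notin I$. Its solutions have codimension $m-|I|$ in $V$. The union of these solution spaces over $Z_I$ is therefore a constructible set of dimension at most $\dim V-1$. There are finitely many sets $I$, so (7) is generic.

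*Step 2.* Put $d=\lfloor m/r\rfloor$ and $k=2d+2=2\lfloor n/r\rfloor$. Let $\mathcal G_c$ be the linear map $x(\lambda)\mapsto G_c(\lambda)x(\lambda)$ on polynomial columns of degree less than $k$. It depends linearly on $c$. Take a generic $c$, so that (7) holds, $M_c$ is nonsingular, and $\mathcal G_c$ has maximal rank. We claim that
$$\lambda^{d+1}\mathbb C^m\subset\operatorname{im}\mathcal G_c.\tag{8}$$

Since $n(d+1)>m(d+2)$, there is a nonzero polynomial column $w$ of degree at most $d$ with $G_cw=0$. After dividing by common factors, we have $w(\mu)\ne0$ for every $\mu$.

Fix $i$. The polynomials $v^{[i]}(\lambda)w(\lambda)$, $v\in V_i$, form a linear space. They have degree at most $d+1$, and by (7) they have no common nonzero root. Choose a nonzero member, and then a nonzero member that does not vanish at any nonzero root of the first. Label these $\phi_1,\phi_2$, with $\deg\phi_1\ge\deg\phi_2$. Their greatest common divisor divides $\lambda^{d+1}$, so
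$$\lambda^{d+1}=\psi_1\phi_1+\psi_2\phi_2$$
for some polynomials $\psi_1,\psi_2$. Reducing $\psi_2$ modulo $\phi_1$ and adjusting $\psi_1$, we obtain $\deg\psi_1,\deg\psi_2\le d+1$.

For $j=1,2$, the column $\psi_jw$ has degree at most $2d+1<k$, so it lies in $\ker\mathcal G_c$. Let $c'\in V$ have as its $i$th row the vector $v$ that gives $\phi_j$, and all other rows zero. By Lemma 2.4,
$$\psi_j\phi_j\,e_i=\mathcal G_{c'}(\psi_jw)\in\operatorname{im}\mathcal G_c.$$
Adding over $j$ proves (8).

*Step 3.* For $\xi\in\mathbb C^m$ and $j<k$,
$$\lambda^{j+1}M_c\xi=\mathcal G_c\begin{bmatrix}\lambda^j\xi\\0\end{bmatrix}+\lambda^jN_c\xi.$$
Induction from (8) gives $\lambda^k\mathbb C^m\subset\operatorname{im}\mathcal G_c$. Hence, for each $\xi$, we can solve
$$G_c(\lambda)\sum_{t=0}^{k-1}\lambda^{k-1-t}\begin{bmatrix}\xi_t\\\eta_t\end{bmatrix}=\lambda^kM_c\xi.$$
Comparing coefficients gives $\xi_0=\xi$ and $M_c\xi_{t+1}=N_c\xi_t+Q_c\eta_t$ for $0\le t<k$, with $\xi_k=0$. For real data we may take real parts. Lemma 2.2(b) completes the proof. □

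To verify (6), fix an integer $g\ge r+2$. From now on take
$$\Omega_i=(i-g,i+r+g],\qquad V_i=\operatorname{span}\{R_{i,l}:l\in\Omega_i\setminus J_i\}.$$
By (1) and (2), $P(\varepsilon,f)$ has half-bandwidth $r+g$. Lemmas 3.2 and 3.3 therefore show that
$$\text{(6) implies that $A$ is $\big(r+g,\ 2\lfloor n/r\rfloor+1\big)$-solvable.}\tag{9}$$

Split a set $I$ into *clusters* by cutting it wherever two successive elements differ by more than $g$.

**Lemma 3.4.** *Assume (N), $n\ge2r+2$ and $\mu\ne0$. Let $I$ consist of a single cluster, with $p=\min I$ and $q=\max I$. Then*
$$\dim V_I(\mu)\ge\min\{n,|I|+r+1\}.$$
*If also $\mu\ne1$, then $e_j^T\in V_I(\mu)$ for $p+r<j\le q$.*

**Proof.** Let $x$ be annihilated by $V_I(\mu)$. For $i\in I$, define $x^{(i)}$ by
$$x^{(i)}_j=\mu x_j\quad(j\le i),\qquad x^{(i)}_j=x_j\quad(j>i+r),\qquad A_lx^{(i)}=0\quad(l\in J_i).$$
By (N), the last equations determine the entries on $J_i$. For $l\in\Omega_i\setminus J_i$,
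$$A_lx^{(i)}=R_{i,l}x^{(i)}=R_{i,l}^{[i]}(\mu)x=0.$$
Thus $Ax^{(i)}$ vanishes on $\Omega_i$.

If $i<i'$ are successive elements of $I$, then $x^{(i')}-x^{(i)}$ is supported on $(i,i'+r]\subset\Omega_i\cap\Omega_{i'}$. By (N), this difference is zero. All the $x^{(i)}$ therefore equal one vector $\hat x$, and
$$\hat x_j=\mu x_j\quad(j\le q),\qquad \hat x_j=x_j\quad(j>p+r).$$
For $\mu\ne1$, this forces $x_j=0$ on $(p+r,q]$, which proves the second assertion.

The linear map $x\mapsto\hat x$ has a kernel of dimension at most $\max\{0,p+r-q\}$. Its image satisfies the independent equations $A_l\hat x=0$ for $l\in(p-g,q+r+g]$. Counting them gives
$$\dim V_I(\mu)\ge q-p+\tau,\qquad \tau=\min\{r,q-p\}+\min\{g,p\}+\min\{g,m-q\}.$$
If $p\ge g$ or $m-q\ge g$, then $\tau\ge r+2$. Otherwise $\tau=\min\{m,\ r+m-(q-p)\}$. Since $m\ge r+2$, this is at least $r+2$ unless $p=1$ and $q=m$, in which case $q-p+\tau=n$. As $q-p\ge|I|-1$, the first assertion follows. □

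**Theorem 3.3.**

(a) *Let $A$ be an H-matrix or a Hermitian positive definite matrix of order $n$. Let $h\ge4$ and $r=\lfloor h/2\rfloor-1$. Then $A$ is $(h,k)$-solvable with*
$$k=2\lfloor n/r\rfloor+1\le\frac{4n}{h-3}+1.$$

(b) *Let $A=\operatorname{tridiag}(-\tfrac12,1,-\tfrac12)$, which belongs to both classes. For every $h\ge0$, every admissible $P$ of half-bandwidth $h$, and every $k\ge1$,*
$$\|T(PA)^k\|_\infty\ge1-\frac{k(h+1)}n.$$
*In particular, $(h,k)$-solvability of this matrix requires $k\ge n/(h+1)$.*

**Proof.** (a) Take $g=r+2$, so that $r+g\le h$. We may assume $n\ge2r+2$, since otherwise $h\ge n-1$. By (9) and Lemma 3.4, it suffices to verify (6) when $I=\{i_1<\dots<i_s\}$ has at least two clusters.

Put $i_0=0$ and consider two families of rows, each divided into groups indexed by $a$:
$$\begin{aligned}
\mathcal U:&\quad R_{i_a,l},&& i_a+r<l\le\min\{i_a+g,i_{a+1}\}+r,&&1\le a<s,\\
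\mathcal L:&\quad R_{i_a,l},&& \max\{i_a-g,i_{a-1}\}<l\le i_a,&&1\le a\le s.
\end{aligned}$$
Within each family the indices $l$ are distinct. Every group is nonempty, and a gap between clusters gives a group of size $g$. Hence
$$|\mathcal U|\ge s-2+g=|I|+r,\qquad|\mathcal L|\ge s-1+g=|I|+r+1.$$
It remains to show that the rows $R_{i_a,l}^{[i_a]}(\mu)$ from $\mathcal U$ are independent for $|\mu|\le1$, and that those from $\mathcal L$ are independent for $|\mu|\ge1$.

For an H-matrix, each such row is still dominant at $l$ in the stated range of $\mu$. Lemma 2.1 applies.

For a positive definite matrix, fix one of the families and write $R_{i_a,l}=z_l^*A$. The column $z_l$ is supported on $\{l\}\cup J_{i_a}$. Its last nonzero position is $l$ for $\mathcal U$, and its first nonzero position is $l$ for $\mathcal L$. These columns are therefore independent, and $\Gamma=(z_l^*Az_{l'})$ is positive definite. Split it according to the groups as $\Gamma=\Gamma_D+\Gamma_L+\Gamma_L^*$, with $\Gamma_D$ block diagonal and $\Gamma_L$ strictly block lower triangular.

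Since $R_{i_a,l}$ vanishes on $J_{i_a}$,
$$R_{i_a,l}^{[i_a]}(\mu)z_{l'}=
\begin{cases}
\mu\Gamma_{l,l'},&\text{if $z_{l'}$ is supported on }(0,i_a+r],\\
\Gamma_{l,l'},&\text{if $z_{l'}$ is supported on }(i_a,n].
\end{cases}$$
Let $l'$ belong to group $a'$. For $\mathcal U$, the first case applies when $a'<a$ and the second when $a'\ge a$. For $\mathcal L$, they apply when $a'\le a$ and $a'>a$, respectively. The matrices of these products are thus
$$\Gamma_D+\mu\Gamma_L+\Gamma_L^*\qquad\text{and}\qquad\mu(\Gamma_D+\Gamma_L)+\Gamma_L^*.\tag{10}$$
For $y\ne0$, put $\delta=y^*\Gamma_Dy$ and $\zeta=y^*\Gamma_Ly$. Then
$$|\delta+\zeta|^2-|\zeta|^2=\delta\,y^*\Gamma y>0.$$
Consequently $\delta+\mu\zeta+\bar\zeta\ne0$ for $|\mu|\le1$, and $\mu(\delta+\zeta)+\bar\zeta\ne0$ for $|\mu|\ge1$. The matrices in (10) are nonsingular in the respective ranges. This proves the required independence.

(b) Write $PA=M-N$ and $T=T(PA)$. Since $M^{-1}$ is lower triangular, $M^{-1}P$ has upper bandwidth at most $h$, and $T$ has upper bandwidth at most $h+1$. For $x=(1,2,\dots,n)^T$, the vector $Ax$ is a multiple of $e_n$. Hence
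$$x-T^kx=\sum_{j=0}^{k-1}T^jM^{-1}PAx$$
vanishes in all positions $i\le n-k(h+1)$. It follows that $\|T^kx\|_\infty\ge n-k(h+1)$, whereas $\|x\|_\infty=n$. □

Finally, we determine the order of the bandwidth needed when neither dominance nor definiteness is assumed.

**Theorem 3.4.**

(a) *Every matrix of order $n$ satisfying (N) is $(\lceil\sqrt{2n}\,\rceil+4,\ n)$-solvable.*

(b) *Let $n\ge(2h+1)(2h+2)$ and $\mu\notin\{0,1\}$. There is a matrix $A$ of order $n$, real if $\mu$ is real, with all principal minors nonzero, such that $\mu$ is an eigenvalue of $T(PA)$ for every admissible $P$ of half-bandwidth $h$. For $|\mu|\geq 1$, no such preconditioner gives a convergent method.*

**Proof.** (a) We may assume $n\ge4$. Take $r=1$ and $g=\lceil\sqrt{2n}\,\rceil+3$. Every nilpotent matrix $T_0$ of order $n$ satisfies $T_0^n=0$. By (9) and Lemma 3.4, it therefore suffices to verify (6) for a set $I$ with $\nu\ge2$ clusters.

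At $\mu=1$, use the family $\mathcal L$ from the preceding proof. Its rows have distinct first indices in the basis $A_1,\dots,A_n$, so $\dim V_I(1)\ge|I|-1+g\ge|I|+2$.

For $\mu\notin\{0,1\}$, Lemma 3.4 applied to each cluster gives at least $|I|-2\nu$ distinct unit rows in $V_I(\mu)$. Let $q$ be the last element of the first cluster. All these unit rows vanish on the $g$ positions of $H=(q+1,q+1+g]$. The rows $R_{q,l}^{[q]}(\mu)$, $l\in H$, restricted to $H$, form the Schur complement of $a_{q+1,q+1}$ in $A[\{q+1\}\cup H]$. By (N), it is nonsingular. Thus
$$\dim V_I(\mu)\ge|I|-2\nu+g.$$
Since $(\nu-1)g<n$, we have $2\nu<2+\sqrt{2n}\le g-1$. This proves (6).

(b) Put $s=2h+1$, and first let $n=s(s+1)$. Divide the indices into $s+1$ consecutive groups of size $s$. Let $\pi(l)$ be the middle index of the group containing $l$, and define
$$a_{l,j}=\begin{cases}
1/\mu,&j\equiv l\pmod s,\quad j\le\pi(l),\\
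1,&j\equiv l\pmod s,\quad j>\pi(l),\\
0,&\text{otherwise}.
\end{cases}$$
After grouping the indices by residue, every principal submatrix is block diagonal. Each block has $1/\mu$ below the diagonal, $1$ above it, and a constant diagonal equal to $1/\mu$ or $1$. A block of order $t$ has determinant $\mu^{-1}(\mu^{-1}-1)^{t-1}$ or $(1-\mu^{-1})^{t-1}$, respectively. Hence all principal minors are nonzero.

If $i$ is a middle index, row $i$ of $PA$ is a combination of the rows $A_l$ in its own group. For these rows, $A_l^{[i]}(\mu)$ is the indicator vector of a residue class modulo $s$. The $s+1$ middle rows of $\mu M-N$ therefore lie in a space of dimension $s$. Thus $\det(\mu M-N)=0$. For larger $n$, take the direct sum of $A$ with an identity matrix, to which the same argument applies. □

**Remark 3.1.** Entries on both sides of the diagonal are necessary in Theorem 3.1. Consider the M-matrix $A=I-a(e_1e_n^T+e_ne_1^T)$, with $0<a<1$. For an admissible triangular $P$ of half-bandwidth at most $n-2$, the matrices $PA$ and $P$ have the same diagonal. Hence $\det(I-T(PA))=\det A=1-a^2$, and
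$$\rho(T(PA))\ge1-(1-a^2)^{1/n}.$$
This bound tends to $1$ as $a\to1$. We leave open whether tridiagonal preconditioners give infimum zero for every H-matrix, including those excluded in Theorem 3.2.

**Remark 3.2.** The construction does not provide a fast solver. It uses $A^{-1}$ to expand the rows $f_i$, the matrix $P(\varepsilon,f)$ tends to a singular matrix as $\varepsilon\to0$, and the constants in Definition 2.2 depend on $A$. Its consequence for parameter selection is that, from half-bandwidth two onward, no H-matrix has a positive optimal convergence factor. A positive lower bound must involve a further restriction, for example on the condition number of $P$ or on the range of its entries.
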